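\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\w}{\omega}

\title{Uniform approximation of ergodic signals by signals with spectral gaps and applications to prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every real stationary ergodic signal of finite power can be changed, by at most $\e$ at every instant, into a signal whose power spectrum vanishes on a set of positive measure. The new signal is linearly predictable with zero mean square error. As $\gamma\to0$, a gap occupying a fraction $\gamma$ of the frequencies requires a peak correction of at most $(1+o(1))\sqrt{\pi\gamma/2}$ standard deviations, and this is exact for independent identically distributed samples. A real ergodic signal bounded by one can be given a gap of any fraction $\gamma<1/2$ by a correction with peak less than one; for fair coin tossing, no $\gamma\ge1/2$ is possible. It follows that sequences predictable in the mean square sense are dense, in the supremum norm, among the ergodic sequences from $\ell_\infty$. The correction is nonlinear and non-causal. In general, the gap cannot contain an interval, and ergodicity cannot be omitted.
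\end{abstract}

\section{Introduction}

In the frequency domain approach to signal processing, exact prediction and exact recovery of missing data come from degeneracy of the spectrum. For signals of finite energy, degeneracy is easy to create: deleting a narrow band changes a signal very little in $\ell_2$. Thus predictable signals are dense in $\ell_2$. Dokuchaev \cite{D} extended spectral gaps, transfer functions, and predictors to bounded signals that do not decay. He asked whether predictable or recoverable signals are dense in $\ell_\infty$ as well \cite[Section 6, item 2]{D}.

Fair coin tossing shows the difficulty. A random sequence of signs contains every finite pattern, so it drives every real filter to its largest possible output. For this reason, no signal at uniform distance less than one from it has a spectrum that omits an interval. A related rigidity is known for stationary processes with finitely many values: if the spectrum omits an interval, then the process is periodic \cite{BSW}.

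Mean square prediction, however, does not require an interval. By Szeg\H{o}'s theorem, it suffices that the power spectrum vanish on a set of positive measure. This paper shows that, for such gaps and for ergodic signals, uniform approximation is almost as efficient as mean square approximation. Any fraction $\theta<1$ of any band can be emptied by a correction whose \emph{peak} is at most $C(\theta)$ times the \emph{root mean square} of the signal in that band. We find the exact asymptotics of the best $C(\theta)$ as $\theta\to0$ and its exact order as $\theta\to1$ (Section~\ref{SecG}). We also show that one half of the spectrum is the exact threshold for the gaps that can be guaranteed while preserving the signs of a signal with a positive margin (Section~\ref{SecS}). This gives an affirmative answer to the density question for ergodic signals and mean square prediction. Examples show why both restrictions are imposed (Section~\ref{SecP}).

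The main theorem is a correction theorem in the spirit of Menshov; see the survey \cite{Ol}. The closest quantitative results known to us concern vectors of finite length. By the theorems of Kashin \cite{Ka} and of Garnaev and Gluskin \cite{GG}, every vector can be flattened by adding an element of a suitable subspace of small relative dimension; see also \cite{LV}. If the subspace has to be spanned by harmonics, the bounds involve logarithms of the length \cite{GMPT,LV}. In the related problem of tone reservation, a bounded peak for all data is impossible when a fixed proportion of the tones carries data \cite{BF}. Here the signal has infinite length, the correction is bounded at all times, and the gap is exact. This is possible because the gap is adapted to the law of the signal. No mixing or independence is assumed.

Several ideas in the proofs are borrowed. Repeated clipping and spreading of the excess comes from de Leeuw, Kahane, and Katznelson \cite{LKK} and from \cite{LV}. Multipliers that have small coefficients and equal one outside a small set go back to Katznelson \cite{Kz}. The constant $\pi/2$ is familiar from the analysis of hard limiters \cite{Bu}, and nonlinearities with zero mean derivative are a standard tool in message passing algorithms \cite{MP,DLS}. The threshold $1/2$ is a stationary counterpart of Cover's theorem \cite{Co}. The link between sign changes and gaps is classical \cite{EN}.

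\subsection*{Some notations}

Let $\TT=\RR/2\pi\ZZ$, and let $m$ be the Lebesgue measure on $\TT$ with $m(\TT)=1$. All subsets of $\TT$ are Borel sets. A set $B$ is symmetric if $B=-B$.

The symbol $\ell_\infty$ stands for the space of bounded sequences $\ZZ\to\CC$. For random variables, $\|\cdot\|$ is the $L_2$-norm and $\|\cdot\|_\infty$ is the essential supremum norm. Indicators are written as $\Ind$, and $H(p)=-p\log_2p-(1-p)\log_2(1-p)$. The letters $c_0,c_1,c_2$ denote positive absolute constants.

\section{Spectral gaps for ergodic signals}\label{SecG}

A \emph{source} is a triple $(\Omega,T,\PP)$, where $\Omega$ is a compact metric space, $T$ is a homeomorphism of $\Omega$, and $\PP$ is an ergodic invariant Borel probability measure. Put $Ux=x\circ T$. An \emph{ergodic signal} is a function $x\in L_2(\Omega,\PP)$; its value at time $t\in\ZZ$ is $x(t)=U^tx$. Signals are real unless stated otherwise. Every real stationary ergodic process with finite variance has this form, with $T$ being the shift on $\Omega=[-\infty,\infty]^\ZZ$.

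The power spectrum of $x$ is the measure $\mu_x$ on $\TT$ such that
\[
\E\, x(t)\overline{x(0)}=\int e^{it\lambda}\,d\mu_x(\lambda),\qquad t\in\ZZ .
\]
Let $f_x$ be the density of its absolutely continuous part with respect to $m$. For a bounded Borel function $a$ on $\TT$, the spectral theorem defines the filter $a(U)$, with $e^{i\lambda}$ corresponding to $U$. The ideal filter $\Pi_B=\Ind_B(U)$ is an orthogonal projection, and $\|\Pi_Bx\|^2=\mu_x(B)$. Real even transfer functions preserve real signals.

\begin{definition}
A set $D\subset\TT$ is a spectral gap of $x$ if $\mu_x(D)=0$, or, equivalently, if $\Pi_Dx=0$.
\end{definition}

If $x$ is bounded and $D$ is an open arc, this says that $D$ is a gap in the sense of \cite{D} for almost every path. We allow sets with empty interior. If $D$ is a gap of a real signal, then so is $D\cup(-D)$.

\begin{theorem}\label{ThMain}
There is a function $C:(0,1)\to(0,\infty)$ such that
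\[
C(\theta)=(1+o(1))\sqrt{\frac{\pi\theta}{2}}\quad\text{as }\theta\to0,\qquad
C(1-\delta)\le c_0\sqrt{\frac{\log(2/\delta)}{\delta}}\quad\text{for }0<\delta<1,
\]
and the following holds. Let $x$ be an ergodic signal, let $B$ be a symmetric set with $m(B)>0$, and let $\theta\in(0,1)$. Then there exist a continuous function $y:\Omega\to\RR$ and a symmetric set $D\subset B$ such that $D$ is a spectral gap of $x-y$ and
\begin{equation}\label{main}
m(D)\ge\theta\, m(B),\qquad \max_\Omega|y|\le C(\theta)\Big(\int_Bf_x\,dm\Big)^{1/2}.
\end{equation}
\end{theorem}

The correction is defined on the same source as $x$. For the shift model, it is therefore the output of a time invariant nonlinear filter applied to $x$, and it needs no additional randomness.

Both estimates for $C$ are sharp.

\begin{theorem}\label{ThLow}
Any function $C$ for which the conclusion of Theorem~\ref{ThMain} holds for all $x$, $B$, and $\theta$ satisfies
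\[
C(\theta)\ge\sqrt{\frac{\pi\theta}{2}}\quad\text{for }0<\theta<1,\qquad
C(1-\delta)\ge c_1\sqrt{\frac{\log(2/\delta)}{\delta}}\quad\text{for }0<\delta\le\frac1{10}.
\]
\end{theorem}

\section{Applications to filtering and spectral shaping}\label{SecS}

\subsection{Reserved frequencies and ideal filters}

Take $B=\TT$ and $\theta=1-\delta$ in Theorem~\ref{ThMain}. Then for every ergodic signal $u$, possibly unbounded, there is a signal $y$ such that
\[
\Pi_Dy=\Pi_Du,\qquad m(D)\ge1-\delta,\qquad \|y\|_\infty\le C(1-\delta)\|u\|.
\]
Thus reserving an arbitrarily small, suitably chosen set of frequencies makes the peak finite and causes no distortion at the other frequencies.

In particular, let $u=\Pi_Ax$, where $A$ is a symmetric arc. The ideal filter $\Pi_A$ does not preserve boundedness in general. Nevertheless, the bounded signal $y$ has the same spectral content as $x$ on $A\cap D$ and has none on $D\setminus A$.

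\subsection{The cost of a small gap}

For $0<\gamma\le1$, let $\Delta_x(\gamma)$ be the infimum of $\|x-z\|_\infty$ over the signals $z$ on the same source that have a spectral gap of measure at least $\gamma$. The source may carry any randomness in addition to $x$.

\begin{theorem}\label{ThDist}
Let $x$ be an ergodic signal, and let $f_*$ be the essential infimum of $f_x$. Then
\[
f_*\le\liminf_{\gamma\to0}\frac{\Delta_x(\gamma)^2}{\gamma}\le\limsup_{\gamma\to0}\frac{\Delta_x(\gamma)^2}{\gamma}\le\frac\pi2 f_* .
\]
If $x$ is Gaussian, or if the variables $x(t)$ are independent, then $\Delta_x(\gamma)^2/\gamma\to\pi f_*/2$.
\end{theorem}

For the mean square distance, the corresponding limit is $f_*$. Hence, when $f_*>0$, replacing a power constraint by a peak constraint costs asymptotically a factor of at most $\pi/2$.

\subsection{The largest gap compatible with given signs}

We call $x$ a \emph{coin tossing signal} if the variables $x(t)$ are independent and take the values $\pm1$ with probability $1/2$ each.

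\begin{theorem}\label{ThHalf}
\begin{itemize}
\item[(i)] Let $r$ be an ergodic signal with values $\pm1$, and let $0<\gamma<1/2$. Then there exist a signal $z$ with a spectral gap of measure at least $\gamma$ and a constant $K=K(r,\gamma)$ such that $1\le rz\le K$ almost surely. Consequently, $\Delta_x(\gamma)<1$ for every ergodic signal $x$ with $\|x\|_\infty\le1$.
\item[(ii)] For a coin tossing signal $x$, we have $\Delta_x(\gamma)=1$ for all $\gamma\ge1/2$.
\end{itemize}
\end{theorem}

\section{Applications to prediction and data recovery}\label{SecP}

\subsection{Density of predictable signals}

We call a real or complex signal $z$ \emph{predictable} if $z(0)$ lies in the closed linear span of $\{z(t)\}_{t<0}$ in $L_2$. Every value of $z$ then lies in the closed span of $\{z(t)\}_{t\le\tau}$, for every $\tau$. So all future values, and all values missed after time $\tau$, can be recovered linearly. By the Szeg\H{o}--Kolmogorov theorem, $z$ is predictable if and only if $\int\log f_z\,dm=-\infty$; see \cite{Bi}. In particular, a gap of positive measure implies predictability.

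These notions also apply to individual sequences. Let $x\in\ell_\infty$, and regard $x$ as a point of $\Omega=\{\zeta\in\CC:|\zeta|\le\sup_t|x(t)|\}^\ZZ$, with the shift $T$. We call $x$ an \emph{ergodic sequence} if there is an ergodic measure $\PP$ such that
\[
\frac1{2N+1}\sum_{|t|\le N}\Phi(T^tx)\to\int\Phi\,d\PP\qquad\text{for all continuous }\Phi:\Omega\to\CC .
\]
Its power spectrum is that of the coordinate process under $\PP$. Almost every path of a bounded ergodic signal is an ergodic sequence.

\begin{theorem}\label{ThDense}
\begin{itemize}
\item[(i)] Let $x\in\ell_\infty$ be an ergodic sequence with $\sup_t|x(t)|\le1$, and let $0<\e\le1$. Then there is an ergodic sequence $z$ with $\sup_t|x(t)-z(t)|\le\e$ whose power spectrum vanishes on a set of measure at least $c_2\e^2$. For all $k\ge1$ and $\eta>0$, there are coefficients $a_k,\dots,a_M$ such that
\[
\lim_{N\to\infty}\frac1{2N+1}\sum_{|t|\le N}\Big|z(t)-\sum_{s=k}^Ma_sz(t-s)\Big|^2<\eta .
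\]
\item[(ii)] For every source, the predictable signals form a dense $G_\delta$ subset of the space of continuous functions $\Omega\to\RR$ with the uniform norm.
\end{itemize}
\end{theorem}

For example, the outcomes of fair coin tosses can be moved by at most $\e$ each so that all future outcomes are obtained by linear prediction from the remote past, followed by rounding.

\subsection{Limits of the result}

\begin{proposition}\label{Prop}
\begin{itemize}
\item[(i)] Let $x$ be a coin tossing signal, and let $\|x-z\|_\infty\le\e<1$. Then no spectral gap of $z$ contains an arc. Moreover, $\|z(0)-\sum_{s=1}^Ma_sz(-s)\|_\infty\ge1-\e$ for all real $a_1,\dots,a_M$.
\item[(ii)] There is a stationary non-ergodic process $x$ with $|x|\le1$ such that no signal $z$ on the same system with $\|x-z\|_\infty<1/2$ is predictable.
\end{itemize}
\end{proposition}

By part (i), the error in Theorem~\ref{ThDense} cannot in general be made small uniformly in time, as it is for the classes studied in \cite{D}.

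\section{Proofs}

We begin with the outputs of narrow bands placed at random. For $0<h\le1/6$, let $I_\w=[\w-\pi h,\w+\pi h]$, so that $m(I_\w)=h$. For a real signal $u$, put $u_\w=\Pi_{I_\w}u$. With $S(t)=\sin(\pi t)/(\pi t)$, we have
\begin{equation}\label{series}
u_\w=\sum_{s\in\ZZ}hS(hs)e^{-is\w}U^su\qquad\text{in }L_2(m\otimes\PP).
\end{equation}
In particular, $u_{-\w}=\overline{u_\w}$ and $\int u_\w\,dm(\w)=hu$. Set
\[
V_h=\frac1h\int|u_\w|^2dm=\sum_shS(hs)^2U^s(u^2),\qquad
W_h=\frac1h\int u_\w^2\,dm=\sum_shS(hs)^2\,U^su\cdot U^{-s}u .
\]

\begin{lemma}\label{L1}
Let $u$ be an ergodic signal such that $\mu_u$ has no atoms, and let $\sigma=\|u\|$. As $h\to0$, we have $V_h\to\sigma^2$ and $W_h\to0$ in $L_1(\PP)$, and
\begin{equation}\label{lind}
\frac1h\,\E\int|u_\w|^2\,\Ind_{\{|u_\w|>\eta\}}\,dm\to0\qquad\text{for every }\eta>0.
\end{equation}
\end{lemma}

\noindent{\em Proof of Lemma~\ref{L1}.}
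We use three facts about Ces\`aro means over $1\le s\le N$, or over $-N\le s\le-1$:
\begin{itemize}
\item[(a)] the means of $U^s(u^2)$ tend to $\sigma^2$ in $L_1$;
\item[(b)] the means of $U^su\cdot U^{-s}u$ tend to $0$ in $L_1$;
\item[(c)] the supremum over $\w$ of the modulus of the mean of $e^{-is\w}U^su$ tends to $0$ in $L_1$.
\end{itemize}
Fact (a) is the ergodic theorem. The projection onto the closed span of the eigenfunctions of $U$ is a conditional expectation. Hence $u$ is an $L_2$-limit of bounded real signals whose spectra have no atoms, and it suffices to check (b) and (c) for bounded $u$. In that case, (c) follows from Bourgain's uniform Wiener--Wintner theorem, which states that the supremum tends to zero almost surely \cite{Bo,As}.

Fact (b) goes back to Furstenberg \cite{Fu}; we recall the argument. Let $b_s=U^su\cdot U^{-s}u$ and $q_j=u\,U^ju$. Then $\E\, b_{s+j}b_s=\E(q_{-j}U^{2s}q_j)$. The Ces\`aro limit in $s$ equals $\E(q_{-j}Qq_j)$, where $Q$ is the projection onto the $U^2$-invariant functions. By ergodicity, that space has an orthonormal basis of at most two bounded real functions $e$. Since $\mu_u$ has no atoms, Wiener's lemma shows that $|\E(q_je)|=|\E(ue\,U^ju)|$ tends to zero in the Ces\`aro sense. The van der Corput lemma gives (b).

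For $R\ge1$, let $S_R$ be $S$ multiplied by a smooth even cutoff with values in $[0,1]$ and compact support, equal to $1$ on $[-R,R]$. Define $u_\w^R$, $V_h^R$, and $W_h^R$ with $S_R$ in place of $S$. By Parseval's identity,
\begin{equation}\label{cut}
\frac1h\,\E\int|u_\w-u^R_\w|^2dm=\sigma^2\sum_sh\,(S-S_R)(hs)^2\le\frac{\sigma^2}R .
\end{equation}
Summation by parts in (a)--(c) shows that, as $h\to0$,
\[
V_h^R\to\sigma^2\int_\RR S_R^2,\qquad W_h^R\to0,\qquad \sup_\w|u_\w^R|\to0\qquad\text{in }L_1 .
\]
Since $\int_\RR S^2=1$, the assertions about $V_h$ and $W_h$ follow from (\ref{cut}) by letting $R\to\infty$. Finally,
\[
|u_\w|^2\Ind_{\{|u_\w|>\eta\}}\le4|u_\w^R|^2\Ind_{\{|u_\w^R|>\eta/2\}}+4|u_\w-u_\w^R|^2 .
\]
So the left side of (\ref{lind}) is at most $4\E\big(V_h^R\Ind_{\{\sup_\w|u_\w^R|>\eta/2\}}\big)+4\sigma^2/R$. The first term tends to zero, and $R$ is arbitrary. $\Box$

\medskip
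Fix $\theta\in(0,1)$. For large $n$, let $h=\theta/(2n)$, and let $\w_1,\dots,\w_n$ be independent uniform points of $\TT$, independent of the source. Define
\begin{equation}\label{bands}
a=\sum_{i=1}^n\big(\Ind_{I_{\w_i}}+\Ind_{I_{-\w_i}}\big),\qquad v_\w=u_\w+u_{-\w},\qquad g=a(U)u=\sum_{i=1}^nv_{\w_i}.
\end{equation}
From now on, $\E$ also averages over the $\w_i$, while $\|\cdot\|$ is the norm in $L_2(\PP)$ for fixed $\w_i$.

\begin{lemma}\label{L2}
Let $u$ be as in Lemma~\ref{L1}, and let $n\to\infty$.
\begin{itemize}
\item[(i)] The finite dimensional distributions of $(u(t),g(t))$ converge to those of $(u(t),\theta u(t)+\sqrt\theta\,G(t))$. Here $G$ is a centered stationary Gaussian process with power spectrum $\mu_u$, independent of $u$. In addition, $\E(g-\theta u)^2\to\theta\sigma^2$ and $\E g^2\to(\theta+\theta^2)\sigma^2$.
\item[(ii)] Let $m(B)>0$. With probability at least $1/2$, we have $m(B\cap\{a>0\})\le2\theta\, m(B)$. With probability at least $3/4-o(1)$, we have
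\begin{equation}\label{cover}
m(B\cap\{a=1\})\ge(\theta-5\theta^2)\,m(B).
\end{equation}
\end{itemize}
\end{lemma}

\noindent{\em Proof of Lemma~\ref{L2}.}
At a fixed point of $\Omega$, the terms $v_{\w_i}$ are independent and identically distributed, and
\[
n\int v_\w\,dm=\theta u,\qquad n\int v_\w^2\,dm=\theta(V_h+W_h).
\]
Together with Lemma~\ref{L1}, this gives the limits of the second moments. By the same lemma and the bound $|e^{i\tau v}-1-i\tau v+\tau^2v^2/2|\le\min(|\tau v|^3,|\tau v|^2)$, we have
\[
n\Big(\int e^{i\tau v_\w}dm-1\Big)\to i\tau\theta u-\frac{\theta\sigma^2\tau^2}2\qquad\text{in }L_1(\PP),\quad\tau\in\RR .
\]
Hence the conditional characteristic function of $g-\theta u$, given the point of $\Omega$, tends in probability to $\exp(-\theta\sigma^2\tau^2/2)$. The same argument applies to each finite real linear combination of the signals $U^tu$. This proves (i).

We have $\E\int_Ba\,dm=\theta m(B)$, so the first claim in (ii) follows from Markov's inequality. The variance of $\int_Ba\,dm$ is at most $n(2h)^2\to0$. The arcs $I_{\w_i}$ and $I_{-\w_i}$ meet with probability $2h$, so
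\[
\E\int_Ba(a-1)\,dm\le\theta^2m(B)+4nh^2 .
\]
Thus, with probability at least $3/4-o(1)$, both $\int_Ba\,dm\ge(\theta-\theta^2)m(B)$ and $\int_Ba(a-1)\,dm\le4\theta^2m(B)$ hold. Since $\Ind_{\{a=1\}}\ge a-a(a-1)$, we obtain (\ref{cover}). $\Box$

\medskip
The next lemma converts mean square bounds into uniform bounds.

\begin{lemma}\label{L3}
Let $u$ be any ergodic signal, let $B$ be symmetric with $m(B)>0$, and let $0<\delta<1$. Then there exist a continuous $y:\Omega\to\RR$ and a symmetric $D\subset B$ such that
\[
\Pi_D(u-y)=0,\qquad m(D)\ge(1-\delta)m(B),\qquad\max|y|\le\frac{c_0}2\sqrt{\frac{\log(2/\delta)}\delta}\;\|u\| .
\]
\end{lemma}

\noindent{\em Proof of Lemma~\ref{L3}.}
We first show that, for each $\theta\in(0,1)$, there exist a continuous $y'$, a signal $u'$, and a symmetric set $F$ such that
\begin{equation}\label{step}
\begin{gathered}
\Pi_{\TT\setminus F}(u-y'-u')=0,\qquad m(B\cap F)\le2\theta\, m(B),\\
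\|u'\|\le\tfrac12\|u\|,\qquad\max|y'|\le\sqrt{2\theta^{-1}\log(20/\theta)}\;\|u\|.
\end{gathered}
\end{equation}
Let $Z$ be the countable set of atoms of $\mu_u$, let $u^c=\Pi_{\TT\setminus Z}u$, and let $\sigma=\|u^c\|$. If $\sigma=0$, take $F=Z$ and $y'=u'=0$. Otherwise, apply (\ref{bands}) to $u^c$ and put
\[
w=u^c-g/\theta,\qquad F=Z\cup\{a>0\}.
\]
Then $\Pi_{\TT\setminus F}(u-w)=0$. By Lemma~\ref{L2}(i), $w$ converges in distribution to $\sigma\xi/\sqrt\theta$, where $\xi$ is standard normal. The second moments also converge, so $w^2$ is uniformly integrable.

Let $K=\sqrt{2\log(20/\theta)}$, and let $\widetilde w$ be $w$ clipped at the levels $\pm K\sigma/\sqrt\theta$. Then
\[
\E\|w-\widetilde w\|^2\to\frac{\sigma^2}\theta\,\E(|\xi|-K)_+^2\le\frac{\sigma^2}\theta e^{-K^2/2}=\frac{\sigma^2}{20}.
\]
Hence $\|w-\widetilde w\|^2\le\sigma^2/5$ with probability at least $3/4-o(1)$. By Lemma~\ref{L2}(ii), we can fix $n$ and the $\w_i$ so that this bound and the bound for $m(B\cap F)$ both hold. By Lusin's theorem, $\widetilde w$ is an $L_2$-limit of continuous functions bounded by $K\sigma/\sqrt\theta$. Let $y'$ be one of them with $\|w-y'\|\le\sigma/2$, and put $u'=w-y'$. This proves (\ref{step}).

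Now start with $u^{(0)}=u$. For $k\ge0$, apply (\ref{step}) to $u^{(k)}$ with $\theta_k=2^{-k-2}\delta$, obtaining $y_k$, $u^{(k+1)}$, and $F_k$. Then $\|u^{(k)}\|\le2^{-k}\|u\|$, and
\[
\sum_{k\ge0}\max|y_k|\le\|u\|\sum_{k\ge0}2^{-k/2}\sqrt{\frac{8\log(80\cdot2^k/\delta)}{\delta}}\le\frac{c_0}2\sqrt{\frac{\log(2/\delta)}\delta}\;\|u\|
\]
for a suitable absolute constant $c_0$. So $y=\sum_ky_k$ is continuous. The set $D=B\setminus\bigcup_kF_k$ has measure at least $(1-\delta)m(B)$. Finally, $\Pi_D(u-\sum_{j<k}y_j)=\Pi_Du^{(k)}\to0$. $\Box$

\medskip
To get the sharp constant, we pass $g$ through a limiter. The following lemma shows that only a small part of the resulting distortion falls back into the chosen bands.

\begin{lemma}\label{L4}
Let $u$ be as in Lemma~\ref{L1}, with $\sigma=1$, and let $a$, $g$, $G$ be as in Lemma~\ref{L2}. Let $\varphi\in C^2(\RR)$ be real, with $\varphi(0)=0$, $|\varphi'|\le L$, and $\varphi''$ bounded. If $\E\varphi'(\theta u+\sqrt\theta\,G(0))=0$, then
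\[
\limsup_{n\to\infty}\E\|\Pi_{\{a>0\}}\varphi(g)\|^2\le2L^2\theta^2 .
\]
\end{lemma}

\noindent{\em Proof of Lemma~\ref{L4}.}
Let $g_*=g-v_{\w_n}$. This signal does not depend on $\w_n$. Since $\E v_{\w_n}^2\le4h$, Lemma~\ref{L2}(i) holds for $g_*$ as well. For a family $\Phi_\w$ of complex signals, possibly depending on $\w_1,\dots,\w_{n-1}$, define a seminorm by
\[
[\Phi_\w]^2=\frac\theta h\,\E\int\|\Pi_{I_\w}\Phi_\w\|^2\,dm(\w).
\]
A real signal has the same power in $I_\w$ as in $I_{-\w}$, and $2n=\theta/h$. By the symmetry among the $\w_i$,
\[
\E\|\Pi_{\{a>0\}}\varphi(g)\|^2\le2\sum_{i=1}^n\E\|\Pi_{I_{\w_i}}\varphi(g)\|^2=[\varphi(g_*+v_\w)]^2 .
\]
Put $J=\varphi'(g_*)$ and write
\[
\varphi(g_*+v_\w)=\varphi(g_*)+Ju_\w+Ju_{-\w}+R_\w,\qquad|R_\w|\le\min\big(2L|v_\w|,\ \sup|\varphi''|\,v_\w^2\big).
\]
The first term does not depend on $\w$, so
\[
[\varphi(g_*)]^2=\theta\,\E\varphi(g_*)^2\le\theta L^2\E g_*^2\to L^2\theta^2(1+\theta).
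\]
It remains to show that the seminorms of the other three terms tend to zero. For $R_\w$, split the integral according to whether $|u_\w|>\eta$, use (\ref{lind}), and let $\eta\to0$.

Let $\chi$ be the trapezoid transfer function that equals $1$ on $[-3\pi h,3\pi h]$ and vanishes outside $[-6\pi h,6\pi h]$. It is twice one triangle function of height one minus another. Therefore its Fourier coefficients have $\ell_1$-norm at most $3$. Put $J_\lambda=\chi(\cdot-\lambda)(U)J$. Then
\[
|J_\lambda|\le3L,\qquad\E\int|J_{2\w}|^2\,dm(\w)\le6hL^2 .
\]
The support of the spectrum of the product of a bounded signal and an $L_2$-signal lies in the sum of their supports. Indeed, if $p_1,p_2,p_3$ are smooth and $p_1(\lambda)p_2(\lambda')p_3(\lambda+\lambda')\equiv0$, then expansion in Fourier series gives $p_3(U)\big(p_1(U)\Phi\cdot p_2(U)\Psi\big)=0$. It follows that
\[
\Pi_{I_\w}(Ju_\w)=\Pi_{I_\w}(J_0u_\w),\qquad\Pi_{I_\w}(Ju_{-\w})=\Pi_{I_\w}(J_{2\w}u_{-\w}).
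\]
For every $\eta>0$, we obtain
\[
[Ju_{-\w}]^2\le6\theta L^2\eta^2+\frac{9\theta L^2}h\,\E\int|u_\w|^2\Ind_{\{|u_\w|>\eta\}}\,dm .
\]
So $[Ju_{-\w}]\to0$ by (\ref{lind}). Next,
\[
[Ju_\w]^2\le\theta\,\E(|J_0|^2V_h)\le\theta\,\E|J_0|^2+9\theta L^2\,\E|V_h-1| .
\]
The last term tends to zero by Lemma~\ref{L1}. Fix $N$. For small $h$, we have $\chi(\lambda)^2\le2|N^{-1}\sum_{t=1}^Ne^{it\lambda}|^2$ for all $\lambda$. By Lemma~\ref{L2}(i),
\[
\limsup_{n\to\infty}\E|J_0|^2\le2\,\E\Big|\frac1N\sum_{t=1}^N\varphi'\big(\theta u(t)+\sqrt\theta\,G(t)\big)\Big|^2 .
\]
A stationary Gaussian process whose spectrum has no atoms is weakly mixing \cite[Chapter 14]{CFS}. Hence the independent pair $(u,G)$ is ergodic. The summands have mean zero, so the right side tends to zero as $N\to\infty$. $\Box$

\medskip
\noindent{\em Proof of Theorem~\ref{ThMain}.}
Remove from $B$ a symmetric null set carrying the singular part of $\mu_x$, and put $u=\Pi_Bx$. Then $\mu_u$ has no atoms, and $\|u\|^2=\int_Bf_x\,dm$. A subset of $B$ is a gap of $x-y$ exactly when it is a gap of $u-y$. If $u=0$, take $y=0$. Otherwise, we may assume that $\|u\|=1$.

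Let $C_*(\theta)$ be the infimum of the constants that are admissible in (\ref{main}) for all $x$ and $B$. Lemma~\ref{L3} gives $C_*(1-\delta)\le\frac12c_0\sqrt{\delta^{-1}\log(2/\delta)}$. We now estimate $C_*$ near zero.

Fix $R>0$, and let $\psi(t)=\tanh(Rt)$. For a standard normal $\xi$, put $b=\E\psi'(\xi)=\E\,\xi\psi(\xi)$. Then $b\to\sqrt{2/\pi}$ as $R\to\infty$. For small $\theta$, let
\[
\beta=\E\psi'\big(\sqrt\theta\,u+G(0)\big),\qquad\varphi(t)=\frac{\sqrt\theta}\beta\,\psi\Big(\frac t{\sqrt\theta}\Big)-t .
\]
We have $|\beta-b|\le\sqrt\theta\,\sup|\psi''|$. Hence $\beta\ge b/2$ for all $\theta$ below a bound depending only on $R$. The function $\varphi$ then satisfies the assumptions of Lemma~\ref{L4} with $L=1+2R/b$.

By Markov's inequality, $\|\Pi_{\{a>0\}}\varphi(g)\|\le2L\theta$ with probability at least $1/2-o(1)$. Fix $n$ and the $\w_i$ so that this bound and (\ref{cover}) both hold. Let $B_1=B\cap\{a=1\}$; then $\Pi_{B_1}g=\Pi_{B_1}u$.

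The signal $g+\varphi(g)$ is bounded by $\sqrt\theta/\beta$. Choose a continuous $y_1$ with the same bound and with $\|y_1-g-\varphi(g)\|\le L\theta$. Then $\rho=\Pi_{B_1}(u-y_1)$ satisfies $\|\rho\|\le3L\theta$. Apply Lemma~\ref{L3} to $\rho$ and $B_1$ with $\delta=\sqrt\theta$, obtaining $y_2$ and $D\subset B_1$. For $y=y_1+y_2$, we have $\Pi_D(u-y)=0$ and
\[
m(D)\ge(1-\sqrt\theta)(\theta-5\theta^2)\,m(B),\qquad
\max|y|\le\frac{\sqrt\theta}\beta+2c_0L\,\theta^{3/4}\sqrt{\log(2/\sqrt\theta)} .
\]
As $\theta\to0$, these bounds are $(1+o(1))\theta\,m(B)$ and $(1+o(1))\sqrt\theta/b$, uniformly in $x$ and $B$. Hence $\limsup_{\theta\to0}C_*(\theta)/\sqrt\theta\le1/b$. Letting $R\to\infty$, we see that this upper limit is at most $\sqrt{\pi/2}$. The first paragraph of the proof of Theorem~\ref{ThLow} shows, independently, that $C_*(\theta)\ge\sqrt{\pi\theta/2}$. Thus $C(\theta)=(1+\theta)C_*(\theta)$ has all the required properties. $\Box$

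\medskip
Two of the lower bounds use the following dimension estimate.

\begin{lemma}\label{L5}
Let $0<d<1$, and let $z$ have a spectral gap of measure greater than $1-d$. For every $\eta>0$ and all large $N$, there is a subspace $X\subset\RR^N$ with $\dim X\le dN$ such that the orthogonal projection $\widehat z$ of $(z(1),\dots,z(N))$ onto $X$ satisfies
\[
\E\sum_{t=1}^N(z(t)-\widehat z(t))^2\le\eta N .
\]
\end{lemma}

\noindent{\em Proof of Lemma~\ref{L5}.}
By regularity, there is a symmetric compact set $A$ with $m(A)<d$ and $\mu_z(\TT\setminus A)<\eta/2$. Cover it by a symmetric finite union $O$ of open arcs with $m(O)<d$. Let $X$ consist of the real vectors whose discrete Fourier transform vanishes at the frequencies $2\pi j/N\notin O$. Then $\dim X\le dN$ for large $N$. The expected squared error equals
\[
\int\sum_{j:\ 2\pi j/N\notin O}\frac1N\Big|\sum_{t=1}^Ne^{it(\lambda-2\pi j/N)}\Big|^2d\mu_z(\lambda),
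\]
where $j$ runs over residues modulo $N$. The integrand is at most $N$ everywhere, and it is bounded independently of $N$ on $A$. $\Box$

\medskip
\noindent{\em Proof of Theorem~\ref{ThLow}.}
If a symmetric set $D$ is a gap of $z$, then $z$ is orthogonal to $\Pi_Dx$. Therefore,
\begin{equation}\label{dual}
\|\Pi_Dx\|^2=\E\big((x-z)\Pi_Dx\big)\le\|x-z\|_\infty\,\E|\Pi_Dx| .
\end{equation}
Let $x$ be standard Gaussian white noise, and let $B=\TT$. Then $\Pi_Dx$ is centered Gaussian with variance $m(D)$. So (\ref{dual}) gives $\|x-z\|_\infty\ge\sqrt{\pi m(D)/2}$, which proves the first bound.

For the second bound, we adapt the volume argument used for widths of finite dimensional balls. Choose $p\in(0,1/2]$ with $H(p)=10\delta$. Then $p=O(\delta/\log(2/\delta))$. Let the $x(t)$ be independent, equal to $1$ with probability $p$ and to $0$ otherwise. Then $f_x\le p$. It suffices to show that no signal $z$ with $\|x-z\|_\infty\le1/4$ has a gap of measure at least $1-\delta$, since this gives $C(1-\delta)\sqrt p\ge1/4$.

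Suppose that such a $z$ exists. Apply Lemma~\ref{L5} with $d=2\delta$ and a small $\eta$. Let $Q\subset\RR^N$ be the sum of the cube $[-5/4,5/4]^N$ and the Euclidean ball of radius $\sqrt{2\eta N}$. With probability at least $1/2$, the vector $z-\widehat z$ lies in that ball, and then $\widehat z\in Q\cap X$. By comparison of volumes, $Q\cap X$ is covered by at most $21^{dN}$ translates of $\frac1{10}(Q\cap X)$.

On the above event, let $v$ be the center of a translate containing $\widehat z$. Then $(x(1),\dots,x(N))-v$ is the sum of a vector with entries bounded by $3/8$ and a vector of Euclidean norm at most $1.1\sqrt{2\eta N}$. Rounding $v$ therefore recovers all but at most $160\eta N$ of the values $x(t)$. So a set of at most $21^{dN}2^{NH(160\eta)}$ binary words has probability at least $1/2$. By the law of large numbers, such a set must contain at least $2^{N(H(p)-o(1))}$ words. Letting $N\to\infty$ and then $\eta\to0$, we get $10\delta\le2\delta\log_221<9\delta$, a contradiction. $\Box$

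\medskip
\noindent{\em Proof of Theorem~\ref{ThDist}.}
For the upper bound, apply Theorem~\ref{ThMain} with $B=\{f_x<f_*+\eta\}$ and $\theta=\gamma/m(B)$. Let $\gamma\to0$ and then $\eta\to0$.

If $z$ has a gap of measure at least $\gamma$, then it has a symmetric gap $D$ with $m(D)=\gamma$ and $0\notin D$. We have $\|\Pi_Dx\|^2\ge f_*\gamma$, so (\ref{dual}) gives the general lower bound.

For the last assertion, we may assume that $f_*>0$. By (\ref{dual}), it suffices to show that $\E|\Pi_Dx|/\|\Pi_Dx\|\to\sqrt{2/\pi}$ as $\gamma\to0$, uniformly in $D$. For Gaussian $x$, the ratio equals $\sqrt{2/\pi}$. For independent samples, $\Pi_Dx=\sum_sk_s(x(s)-\E x)$, where $k_s$ are the Fourier coefficients of $\Ind_D$. Here $\sum_sk_s^2=\gamma$ and $|k_s|\le\gamma$. By Lindeberg's theorem, $\Pi_Dx/\|\Pi_Dx\|$ tends to the standard normal law along any sequence of such sets with $\gamma\to0$. Its second moment is one, so the first absolute moments converge. $\Box$

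\medskip
\noindent{\em Proof of Theorem~\ref{ThHalf}(i).}
Fix $\gamma<\gamma_1<\gamma_2<1/2$, and let $q=\PP(r(0)\ne r(1))$. Put $B=[-\pi\gamma_1,\pi\gamma_1]$ if $q\ge1/2$, and $B=[\pi-\pi\gamma_1,\pi+\pi\gamma_1]$ otherwise. We claim that
\begin{equation}\label{claim}
\Pi_Bw=w\ \text{ and }\ rw\ge0\quad\text{imply}\quad w=0 .
\end{equation}

Let $q\ge1/2$. Choose a smooth real even function $\chi$ that equals $1$ on $B$ and is supported in $[-\pi\gamma_2,\pi\gamma_2]$. Put $k(\zeta)=(2\pi)^{-1}\int_{-\pi}^\pi\chi(\lambda)e^{i\zeta\lambda}d\lambda$. Integration by parts gives $k(\zeta)=O\big((1+|\zeta|)^{-3}e^{\pi\gamma_2|\mathrm{Im}\,\zeta|}\big)$. Almost surely $\sum_tw(t)^2/(1+t^2)<\infty$, and so $w(t)=O(1+|t|)$. Hence, for almost every path,
\[
F(\zeta)=\sum_{s\in\ZZ}k(\zeta-s)w(s)=O\big((1+|\zeta|)e^{\pi\gamma_2|\mathrm{Im}\,\zeta|}\big)
\]
is an entire function that is real on $\RR$. Since $\chi(U)w=w$, we have $F(t)=w(t)$ for $t\in\ZZ$. Suppose that $F\not\equiv0$.

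If $r$ has $l$ sign changes in $[-\tau,\tau]$, then $F$ has at least $l$ zeros there, counted with multiplicity. Otherwise, write $F$ on this interval as a positive function times a nonzero real polynomial $P$ of degree less than $l$. The polynomial alternates weakly in sign at some points $t_0<\dots<t_l$. Its divided difference $\sum_iP(t_i)/\prod_{j\ne i}(t_i-t_j)$ is zero, and all the terms have the same weak sign. So $P$ vanishes at all $l+1$ points, which is impossible.

By the ergodic theorem, the number $\nu(\tau)$ of zeros of $F$ in $|\zeta|\le\tau$ is therefore at least $(2q-o(1))\tau$. Jensen's formula gives
\[
(2q-o(1))R\le\int_1^R\frac{\nu(\tau)}\tau\,d\tau\le2\gamma_2R+O(\log R).
\]
This contradicts $\gamma_2<q$. If $q<1/2$, apply the same pathwise argument to $(-1)^tw(t)$ and $(-1)^tr(t)$; the latter changes sign with frequency $1-q$. This proves (\ref{claim}).

Let $\mathcal K=\{z_0\in L_2:\ rz_0\ge2\}$, and let $w$ be the element of least norm in the closure of the convex set $\Pi_B\mathcal K$. Then $\Pi_Bw=w$ and $\E(wz_0)\ge\|w\|^2$ for all $z_0\in\mathcal K$. Adding large multiples of $r\Ind_{\{rw<0\}}$ to $z_0$ shows that $rw\ge0$. By (\ref{claim}), $w=0$.

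Clipping at a level of at least $2$ preserves $\mathcal K$. Hence there is a bounded $z_0\in\mathcal K$ with $C(\gamma/\gamma_1)\|\Pi_Bz_0\|\le1$. By Theorem~\ref{ThMain}, there is $y$ with $|y|\le1$ such that $z=z_0-y$ has a gap of measure at least $\gamma$. Clearly, $1\le rz\le K$ for some $K$.

If $|x|\le1$, take $r=1$ where $x\ge0$ and $r=-1$ elsewhere. Then $|x-z/(2K)|\le1-1/(2K)$. $\Box$

\medskip
\noindent{\em Proof of Theorem~\ref{ThHalf}(ii).}
Let $z'$ have a gap of measure greater than $1-d$, where $d<1/2$, and suppose that $p=\PP(xz'\le0)<1/2$. We first show that
\begin{equation}\label{entropy}
H(d)+H(p)\ge1 .
\end{equation}
Apply Lemma~\ref{L5} to $z'$, and denote the projection by $\widehat z$. Put $\widehat x(t)=1$ if $\widehat z(t)>0$, and $\widehat x(t)=-1$ otherwise. The family of sets $\{t:v(t)>0\}$, $v\in X$, has Vapnik--Chervonenkis dimension at most $\dim X$. By Sauer's lemma \cite{Sa}, it has at most $\sum_{j\le dN}\binom Nj\le2^{NH(d)}$ members. So the entropy of $\widehat x$ is at most $NH(d)$ bits.

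If $\widehat x(t)\ne x(t)$, then $x(t)z'(t)\le\eta^{1/4}$ or $|z'(t)-\widehat z(t)|>\eta^{1/4}$. The error probability, averaged over $t$, is therefore at most $p_\eta=\PP(xz'\le\eta^{1/4})+\sqrt\eta$. The word $(x(1),\dots,x(N))$ has entropy $N$, and it is determined by $\widehat x$ and the error indicators. By subadditivity of entropy and concavity of $H$, we get $N\le NH(d)+NH(p_\eta)$ for small $\eta$. Letting $\eta\to0$ proves (\ref{entropy}).

Now suppose that $\|x-z\|_\infty\le1-c$ with $c>0$, and that $z$ has a symmetric gap $D$ with $m(D)=1/2$. Then $xz\ge c$ and $|z|\le2$. We enlarge the gap while changing very few signs. Let $u$ be $z$ minus its projection onto the closed span of the eigenfunctions. Then $\mu_u$ has no atoms, $\|u\|\le2$, $|u|\le4$, and $\Pi_Du=0$. Apply (\ref{bands}) to $u$ with $\theta<c/10$. By Lemma~\ref{L2}(i),
\[
\limsup_{n\to\infty}\E\,\Ind_{\{|g|\ge c\}}\le2\exp\big(-c^2/(32\theta)\big).
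\]
By Markov's inequality and Lemma~\ref{L2}(ii), we can fix $n$ and the $\w_i$ so that $\PP(|g|\ge c)\le5\exp(-c^2/(32\theta))$ and (\ref{cover}) holds for $B=\TT\setminus D$.

Let $z'=z-g$. After removal of a countable set, $D\cup\{a=1\}$ is a gap of $z'$, and its measure exceeds $1/2+\theta/4$. Also, $xz'\le0$ implies $|g|\ge c$. For small $\theta$, inequality (\ref{entropy}) gives
\[
H\Big(5\exp\big(-c^2/(32\theta)\big)\Big)\ge1-H\Big(\frac12-\frac\theta4\Big)\ge\frac{\theta^2}8 .
\]
This is false for small $\theta$. Thus $\Delta_x(\gamma)\ge1$ for $\gamma\ge1/2$, and $z=0$ gives equality. $\Box$

\medskip
\noindent{\em Proof of Theorem~\ref{ThDense}.}
Let $x_1$ and $x_2$ be the real and imaginary parts of the zero coordinate on the source associated with $x$. Put $\kappa=\min(1,\e^2/C(3/4)^2)$. Choose a symmetric set $B$ of measure $\kappa$ on which $f_{x_1}+f_{x_2}$ is smallest. Then $\int_B(f_{x_1}+f_{x_2})\,dm\le\kappa$.

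Apply Theorem~\ref{ThMain} with $\theta=3/4$ to $x_1$ and $x_2$, obtaining $y_1,y_2$ and $D_1,D_2$. Then $|y_1+iy_2|\le\e$ everywhere. The continuous function $\Phi=x_1+ix_2-y_1-iy_2$ has the gap $D_1\cap D_2$, whose measure is at least $\kappa/2$. So $\Phi$ is predictable. Put $z(t)=\Phi(T^tx)$. By the continuity of $\Phi$, the time averages along $z$ are expectations for the ergodic process $\Phi(t)$. This proves (i).

The prediction error $\inf\|z-\sum_{s\ge1}a_sU^{-s}z\|$, with the infimum taken over finite sums, is upper semicontinuous in $z$. Hence its zero set is a $G_\delta$ set. This set is dense by Theorem~\ref{ThMain} with $B=\TT$ and $\theta\to0$. This proves (ii). $\Box$

\medskip
\noindent{\em Proof of Proposition~\ref{Prop}.}
For a coin tossing signal and a real summable sequence $k$, we have $\|\sum_sk_sx(s)\|_\infty=\sum_s|k_s|$. Hence
\[
\Big\|\sum_sk_sz(s)\Big\|_\infty\ge(1-\e)\sum_s|k_s| .
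\]
This gives the bound for predictors. If a gap of $z$ contained an arc, a nonzero smooth real even transfer function would annihilate $z$, contrary to the same inequality.

For (ii), take $\Omega=[0,\pi]\times\TT$ with the uniform measure, $T(\w,\phi)=(\w,\phi+\w)$, and $x=\cos\phi$. Let $\|x-z\|_\infty=\e<1/2$. The coefficient $b(\w)=\int z(\w,\phi)e^{-i\phi}dm(\phi)$ has modulus at least $1/2-\e$. For $A(\lambda)=1-\sum_{s=1}^Ma_se^{-is\lambda}$ with real $a_s$, the corresponding coefficient of $A(U)z$ is $A(\w)b(\w)$. Therefore,
\[
\|A(U)z\|^2\ge(1/2-\e)^2\,\frac1\pi\int_0^\pi|A(\w)|^2d\w\ge(1/2-\e)^2 .
\]
So $z$ is not predictable. $\Box$

\section{Concluding remarks and open problems}

\begin{enumerate}
\item For coin tossing, Theorems~\ref{ThDist} and~\ref{ThHalf} determine the asymptotics of $\Delta_x(\gamma)$ at zero and the point where it reaches one. We have not determined its values in between.
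\item The gap, the correction, and the predictor depend on the law of the signal. The proofs give no rate for the ergodic averages involved, and hence no bound on the length of the predictor. It would be useful to have such bounds for independent samples.
\item The sharp constants were obtained for real signals. For complex signals we proved only Theorem~\ref{ThDense}(i), with an unspecified constant.
\item Theorem~\ref{ThMain} applies to each ergodic component of a stationary process, but the gaps vary with the component. It remains to describe the non-ergodic processes that are uniform limits of predictable ones.
\end{enumerate}

\end{document}
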